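# Fair Average Rewards from Discounted Multiobjective Reinforcement Learning: Sharp Bounds and Exact Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller that serves several users indefinitely should be fair in the long run, yet it is usually trained with discounted rewards. Siddique, Weng and Zimmer (2020) bounded the resulting loss of generalized Gini welfare. Their bound depends on the discounted-optimal policy itself, and we show that the loss can stay constant as the discount factor $\gamma$ tends to one. We prove a new bound with optimal constants, in which this dependence disappears when the policy leaves its initial distribution invariant. Such a self-consistent solution exists for every $\gamma$. In a weakly communicating model it loses at most $(1-\gamma)L$, where $L$ is bounded by the optimal bias span and by the diameter. Above an explicit threshold on $\gamma$, it loses nothing. We extend these results to arbitrary finite models. For this purpose we prove a single-objective bound that is linear in the gain-dropping time and asymptotically exact, whereas the best previous bound in this parameter is quadratic.

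## 1 Introduction

Traffic lights, data centers and many other systems divide a resource among users over an unlimited period. A natural goal for such a system is to maximize a fair welfare function of the users' average rewards. Most reinforcement learning (RL) algorithms optimize discounted rewards instead, so one needs to know how much long-run welfare discounting costs.

With one objective, there are two strong answers. In a weakly communicating model, the loss is of order $1-\gamma$ times the span of the optimal bias (Wang et al., 2022). In every finite model, it is zero once $\gamma$ is close enough to one (Blackwell, 1962).

To our knowledge, neither answer has had a counterpart for fair welfare functions. The bound of Siddique et al. (2020) involves a constant of the discounted-optimal policy, which can diverge as $\gamma\to1$. The recent reduction of Wei et al. (2025) for constrained problems involves the largest bias span among all deterministic policies. Neither gives exact optimality.

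We obtain both counterparts by choosing the initial distribution of the discounted problem appropriately. The paper makes four contributions:

1. We prove an error bound for every $\gamma$ and every initial distribution. For self-consistent solutions, which always exist, it no longer depends on the policy, and the error is zero above a threshold (Theorem 3.3).
2. We show that the constants and the threshold are sharp, and that both guarantees fail without self-consistency (Example 3.1 and Proposition 3.6).
3. We remove the communication assumption (Theorem 3.8) and sharpen the single-objective multichain bound of Zurek and Chen (2025) (Theorem 3.9).
4. We derive guarantees for two learning schemes and identify a computational limit (Section 4).

## 2 Background

We recall the single-objective model, its multiobjective extension, and the welfare function.

**Notations.** Distributions are row vectors. Vector inequalities are componentwise, and scalars are identified with constant vectors. We write $\operatorname{sp}(v)=\max v-\min v$ and $\mathrm{TV}(d,d')=\frac12\|d-d'\|_1$, so that $|(d-d')v|\le \mathrm{TV}(d,d')\operatorname{sp}(v)$.

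### 2.1 Markov Decision Processes

A Markov decision process (MDP) has $n$ states, at most $A$ actions per state, transition rows $P_{sa}$ and rewards $r_{sa}\in[0,1]$. A stationary, possibly randomized, policy $\pi$ induces a matrix $P_\pi$ and a reward vector $r_\pi$. Let $P_\pi^*$ be the Cesàro limit of $P_\pi^t$, and let $Z_\pi$ be the Drazin inverse of $I-P_\pi$. The gain $g_\pi=P^*_\pi r_\pi$ and the bias $h_\pi=Z_\pi r_\pi$ satisfy

$$P_\pi g_\pi=g_\pi,\qquad r_\pi=g_\pi+(I-P_\pi)h_\pi. \tag{1}$$

Deterministic policies are always stationary here. A *mixture* draws one deterministic policy at time zero and follows it forever.

The following facts are in Puterman (1994, Chapters 6 and 8–10). For $\gamma\in[0,1)$, the value of $\pi$ is $v_\pi=(I-\gamma P_\pi)^{-1}r_\pi$. The optimal value $v^*$ is the fixed point of

$$(\Phi v)(s)=\max_a\,(r_{sa}+\gamma P_{sa}v).$$

If $v\le\Phi v$ then $v\le v^*$, and if $v\ge\Phi v$ then $v\ge v^*$. Actions attaining the maximum for $v^*$ are *greedy*. A stationary policy is *$\gamma$-optimal*, meaning $v_\pi=v^*$, exactly when it uses only greedy actions.

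The optimal gain $g$ satisfies, for some $h$,

$$\max_aP_{sa}g=g(s),\qquad \max_{a:\,P_{sa}g=g(s)}(r_{sa}+P_{sa}h)=g(s)+h(s). \tag{2}$$

One solution $h$ is the bias of a deterministic Blackwell-optimal policy. The *optimal bias span* $H$ is the infimum of $\operatorname{sp}(h)$ over all solutions.

The MDP is *weakly communicating* if it has a class $C$ of mutually reachable states and all other states are transient under every stationary policy. In that case $g$ is constant. If all states communicate, $H$ is at most the diameter (Bartlett and Tewari, 2009).

### 2.2 Multiobjective Markov Decision Processes

In a multiobjective MDP (MOMDP), rewards are vectors $R_{sa}\in[0,1]^D$ with one component per user. From an initial distribution $d$, a policy has normalized discounted reward

$$J_\pi(d)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tR_t .$$

These vectors form a polytope, and each is attained by a stationary policy (Altman, 1999, Chapter 3).

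For a stationary policy or a mixture, the expected state–action frequencies converge to a limit $x$. The average reward is $\mu_\pi(d)=xR=\sum_{s,a}x_{sa}R_{sa}$. Let $Y(d)$ be the set of pairs $(x,y)\ge0$ such that, for all $s$,

$$\sum_a x_{sa}=\sum_{s',a}x_{s'a}P_{s'a}(s),\qquad \sum_a(x_{sa}+y_{sa})=d(s)+\sum_{s',a}y_{s'a}P_{s'a}(s).$$

Let $X$ be the set of probability vectors $x$ that satisfy the first family of equations.

**Theorem 2.1** (Derman, 1970; Kallenberg, 1983, Section 4.7). *For every finite MDP and every $d$, the following sets coincide: the limit points of the expected frequencies of arbitrary policies, the frequencies of mixtures, and the projection of $Y(d)$ on $x$.*

We denote this polytope by $X(d)$. It is contained in $X$.

### 2.3 Generalized Gini Social Welfare Function

Fix weights $w_1\ge\dots\ge w_D\ge0$ that sum to one. The generalized Gini function (GGF) of Weymark (1981) assigns weight $w_i$ to the $i$-th smallest component of a vector. Equivalently,

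$$\mathrm{GGF}(v)=\min_{\lambda\in\Lambda}\lambda\cdot v, \tag{3}$$

where $\Lambda$ is the convex hull of the permutations of $w$.

For $\lambda\in\Lambda$, let $M_\lambda$ be the MDP with scalar rewards $\lambda\cdot R_{sa}$. Its optimal value, gain and bias span are denoted $v^*_\lambda$, $g_\lambda$ and $H_\lambda$.

## 3 Fair Policies in the Long Run

A policy is *GGF-$\gamma$-optimal from $d$* if it maximizes $\mathrm{GGF}(J_\pi(d))$. We measure its long-run quality against all policies, including history-dependent ones:

$$\mathrm{OPT}(d)=\max_{x\in X(d)}\mathrm{GGF}(xR),\qquad \mathrm{err}(\pi,d)=\mathrm{OPT}(d)-\mathrm{GGF}(\mu_\pi(d)).$$

In a weakly communicating MOMDP, $X(d)=X$ for all $d$ (Lemma A.1), and we write $\mathrm{OPT}$.

### 3.1 Theoretical Discussions

We examine (i) the limits of the known bound, (ii) a new bound and exact optimality, (iii) their sharpness, and (iv) models without communication. Proofs are in Appendix A, and further examples are in Appendix B.

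**Limits of the Known Bound.** Let $\pi_\gamma$ be stationary and GGF-$\gamma$-optimal from $d$. Let $\pi_1$ be stationary and average-optimal, with constant gain. For weakly communicating MOMDPs, Siddique et al. (2020, Theorem 3.6) state that

$$\mathrm{err}(\pi_\gamma,d)\le \overline R\,(1-\gamma)\sum_{\pi\in\{\pi_1,\pi_\gamma\}}\frac{\sigma_\pi}{\gamma-(1-\gamma)\sigma_\pi}, \tag{4}$$

provided both denominators are positive. Here $\overline R=\max_\pi\|R_\pi\|_1$, and the sum has one term for each of the two policies.

They take $\sigma_\pi$ to be the spectral radius of $Z_\pi$. Their argument needs $\sigma_\pi=\|Z_\pi\|_2$, and the version with the radius is false (Appendix B.1). We therefore compare with the norm version.

Even that version does not make the error vanish as $\gamma\to1$, because $\pi_\gamma$ varies with $\gamma$.

**Example 3.1.** Let $D=2$ and $\omega=w_1-w_2>0$, so that $2\,\mathrm{GGF}(v)=v_1+v_2-\omega|v_1-v_2|$. There are three states.

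- The initial state $s_1$ leads to $s_2$ with reward $(1,0)$.
- In $s_2$, one can stay with reward $(\frac12,\frac12)$ or move to $s_3$ with reward $(0,0)$.
- In $s_3$, one can stay with reward $(0,1)$ or move to $s_2$ with reward $(0,0)$.

Going to $s_2$ and staying there attains $\mathrm{OPT}=\frac12$ and mixes in one step.

Let $a$ and $b$ be the expected discounted numbers of moves out of $s_2$ and $s_3$. The two staying actions have normalized discounted frequencies $\gamma-a+\gamma b$ and $\gamma a-b$. Hence

$$2\,\mathrm{GGF}(J)=1-(1-\gamma)(a+b)-\omega\,|1-\gamma-\gamma a+b|.$$

For $\gamma>\max\{\frac23,\frac1{1+\omega}\}$, the unique maximizer over $a,b\ge0$ is $a=(1-\gamma)/\gamma$, $b=0$. It is feasible because $a\le\gamma$.

Every stationary GGF-$\gamma$-optimal policy therefore ends in $s_3$, with average reward $(0,1)$. The error is $\omega/2$ however close $\gamma$ is to one. The first user receives nothing in the long run, because of one extra unit received at time zero.

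**Approximation Error and Exact Optimality.** The policy above is fair as seen from its initial distribution, but unfair as seen from the distribution it eventually produces. The next definition excludes this.

**Definition 3.2.** A pair $(d,\pi)$ is *self-consistent* if $\pi$ is stationary, $\pi$ is GGF-$\gamma$-optimal from $d$, and $dP_\pi=d$.

This is the analogue of a stationary optimal stock in growth theory (see Section 5).

Our bound uses four quantities. The first measures the start-up cost of sustaining the level $\mathrm{OPT}$:

$$L=\sup_{\lambda\in\Lambda}\ \inf\Big\{\operatorname{sp}(u):\ \max_a(\lambda\cdot R_{sa}+P_{sa}u)\ge \mathrm{OPT}+u(s)\ \text{ for all }s\Big\}.$$

The next two are the bias span of $\pi$ and its drift away from $d$:

$$B_\pi=\max_{\lambda\in\Lambda}\operatorname{sp}(Z_\pi R_\pi\lambda),\qquad \delta(\pi,d)=\mathrm{TV}\Big(d,\ (1-\gamma)\sum_{t\ge0}\gamma^t dP_\pi^{t+1}\Big)\le1.$$

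The last is a gap. Let $Q$ be $X$ or $Y(d)$. For a permutation $\sigma$, let $Q_\sigma$ be the part of $Q$ on which $(xR)_{\sigma(1)}\le\dots\le(xR)_{\sigma(D)}$. Define $\Delta(Q)$ as the smallest positive amount by which $\mathrm{GGF}(xR)$, at a vertex of some $Q_\sigma$, falls short of its maximum over $Q$. Set $\Delta(Q)=\infty$ if no vertex falls short.

There are finitely many vertices, so $\Delta(Q)>0$. Neither $L$ nor $\Delta(Q)$ depends on $\gamma$.

**Theorem 3.3.** *In any weakly communicating MOMDP, the following hold for every $\gamma\in[0,1)$.*

*(a) If $\pi$ is stationary and GGF-$\gamma$-optimal from $d$, then*
$$\mathrm{GGF}(\mu_\pi(d))\ \ge\ \mathrm{OPT}-(1-\gamma)\big(L+\delta(\pi,d)\,B_\pi\big).$$

*(b) A self-consistent pair exists, and every such pair satisfies*
$$\mathrm{GGF}(\mu_\pi(d))\ \ge\ \mathrm{OPT}-(1-\gamma)L.$$

*(c) If $(1-\gamma)L<\Delta(X)$, every self-consistent pair satisfies $\mathrm{GGF}(\mu_\pi(d))=\mathrm{OPT}$.*

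The constants compare with familiar ones as follows.

**Lemma 3.4.**

1. *In a weakly communicating MOMDP, $L\le\sup_\lambda H_\lambda$. In particular, $L$ is at most the diameter.*
2. *In a weakly communicating MOMDP, $L\le B_{\pi_1}$ for every stationary average-optimal $\pi_1$ with constant gain.*
3. *Every stationary $\pi$ satisfies $B_\pi\le\sqrt2\,\overline R\,\|Z_\pi\|_2$.*
4. *If the entries of $P$, $R$, $w$ (and $d$, when $Q=Y(d)$) are multiples of $1/q$ for an integer $q$, then $\Delta(Q)\ge q^{-2}\big((D+2)q\big)^{-2(2n+D)}$.*

By items 2 and 3, part (a) recovers the corrected bound (4) within a factor $\sqrt2$. It needs no restriction on $\gamma$ and does not require $\pi_1$ to exist. Parts (b) and (c) are the main improvement. The former removes all dependence on the discounted-optimal policy, and the latter removes the error altogether.

If $\pi$ has a single recurrent class, (b) and (c) hold from every initial state. Otherwise, arbitrarily little exploration suffices.

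**Corollary 3.5.** *Let $(d,\pi)$ be self-consistent in a weakly communicating MOMDP, with frequency $x$. Let $\bar x$ be the frequency of the uniformly random policy, and let $\varepsilon\in(0,1]$. Consider the stationary policy that is proportional to $(1-\varepsilon)x+\varepsilon\bar x$ on $C$ and uniform elsewhere. From every initial state, its error is at most $(1-\gamma)L+\varepsilon$. Under the condition of (c), its error is at most $\varepsilon$.*

**Sharpness.** The next result shows that self-consistency is needed and that the constants are optimal.

**Proposition 3.6.** *Let $D=2$ and $\omega=w_1-w_2>0$.*

1. *For every $\gamma\in(0,1)$, some communicating MOMDP has a self-consistent pair with error $(1-\gamma)L=\Delta(X)>0$.*
2. *Some MOMDP of diameter one has the following property. For every $\gamma>w_2/w_1$ and every $d$ except one, all stationary GGF-$\gamma$-optimal policies have error $\omega/2$. In this MOMDP, the coefficient of $\delta B_\pi$ in (a) cannot be lowered, even if the coefficient of $L$ is raised to any constant.*
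3. *In some MOMDP where every policy mixes in one step, the error from a fixed initial state is $\omega(1-\gamma)/(4\gamma)$ for all $\gamma\ge\frac23$.*

Item 1 shows that (b) is attained and that the inequality in (c) must be strict. By item 3, a fixed initial distribution may admit no threshold for exact optimality, even under perfect mixing.

**Arbitrary MOMDPs.** Without communication, the true initial distribution determines which steady states can be reached. We therefore keep $d$ fixed and impose consistency on the weights.

**Definition 3.7.** A mixture $\alpha$ is *calibrated at $d$* if, for some $\lambda\in\Lambda$, every policy in its support is $\gamma$-optimal in $M_\lambda$ and $\lambda\cdot\mu_\alpha(d)=\mathrm{GGF}(\mu_\alpha(d))$.

Actions are thus chosen by discounted values, while users are ranked by their average rewards. Let $E_\gamma(d)$ be the worst single-objective error:

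$$E_\gamma(d)=\sup\big\{dg_\lambda-\lambda\cdot\mu_\pi(d):\ \lambda\in\Lambda,\ \pi\text{ deterministic and }\gamma\text{-optimal in }M_\lambda\big\}.$$

**Theorem 3.8.** *For any finite MOMDP, any $d$ and any $\gamma\in[0,1)$, a calibrated mixture exists. Every calibrated mixture $\alpha$ has the same frequency as some self-consistent pair, and*
$$\mathrm{err}(\alpha,d)\le E_\gamma(d).$$
*If $E_\gamma(d)<\Delta(Y(d))$, then $\mathrm{err}(\alpha,d)=0$.*

Every single-objective error bound therefore carries over to GGF without loss. We next give a sharp one.

In a single-objective MDP, let $F_\pi=\{s:(P_\pi g)(s)<g(s)\}$. Following Zurek and Chen (2025), the *gain-dropping time* $T_\pi$ is the largest expected number of visits to $F_\pi$ under $\pi$, over all initial states.

**Theorem 3.9.** *In any finite MDP, let $\gamma\in[0,1)$, and let $\pi$ be deterministic with $(1-\gamma)(v^*-v_\pi)\le\varepsilon$. Then*
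$$g-g_\pi\ \le\ (1-\gamma)\big(H+(2H+1)T_\pi\big)+\varepsilon(1+T_\pi).$$
*For every $H>0$ and integer $T\ge0$, the coefficient $H+(2H+1)T$ is best possible as $\gamma\to1$, over MDPs with optimal bias span at most $H$ and gain-dropping times at most $T$.*

For $\gamma$-optimal $\pi$ and $\gamma\ge\frac12$, Zurek and Chen (2025, Lemma 4.1) obtain $(1-\gamma)(T_\pi+1)(4+7M)$. Here $M$ is the smaller of two quantities. One is $H'+T+H'T$, where $H'\ge H$ is the Blackwell bias span and $T=\max_\pi T_\pi$. The other is the span of a solution of (2) that also solves its second equation with the maximum over all actions.

Since $M\ge H$, our bound is always smaller. In terms of the bias span and $T$, it lowers the order from $HT^2$ to $HT$.

**Corollary 3.10.** *In any finite MOMDP, let $K$ be the supremum of $H_\lambda+(2H_\lambda+1)T_\pi$ over $\lambda\in\Lambda$ and deterministic $\pi$, with $T_\pi$ computed in $M_\lambda$. Then $K$ is finite, and every calibrated mixture has error at most $(1-\gamma)K$. The error is zero whenever $(1-\gamma)K<\Delta(Y(d))$.*

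## 4 Algorithms

The analysis suggests one change to discounted fair RL: choose the weights from the average rewards of the current policy.

**Policy Gradient Methods.** The actor–critic methods of Siddique et al. (2020) order the weights using values at the initial states. Suppose instead that $\lambda\in\Lambda$ minimizes $\lambda\cdot\mu_\pi$.

Consider a tabular softmax policy with invariant distribution $d_\pi$ and an entropy bonus $\tau>0$. The expected on-policy update of the logit of $(s,a)$ is

$$d_\pi(s)\,\pi(a|s)\big[\mathrm{Adv}_{\pi,\lambda}(s,a)-\tau\log\pi(a|s)-\tau\,\mathrm{Ent}(\pi(\cdot|s))\big], \tag{5}$$

where $\mathrm{Adv}_{\pi,\lambda}$ is the discounted advantage in $M_\lambda$.

**Proposition 4.1.** *In a weakly communicating MOMDP, some such pair $(\pi,\lambda)$ makes (5) vanish. Whenever (5) vanishes, $\pi$ has error at most $(1-\gamma)L+\tau\log A$ from every initial state.*

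This is a statement about fixed points. We do not claim that the iterates converge.

**Calls to a Discounted Solver.** One can also use the no-regret scheme of Zahavy et al. (2021). At round $k$, compute a deterministic $\gamma$-optimal policy $\pi_k$ of $M_{\lambda_k}$. Then let $\lambda_{k+1}$ be the Euclidean projection on $\Lambda$ of $\lambda_k-\sqrt{2/(DN)}\,\mu_{\pi_k}(d)$.

**Proposition 4.2.** *In any finite MOMDP, the uniform mixture of $\pi_1,\dots,\pi_N$ has error at most $E_\gamma(d)+\sqrt{2D/N}$. If the MOMDP is weakly communicating, $E_\gamma(d)$ may be replaced by $(1-\gamma)L$.*

Our error bounds can thus be approached without finding an exact fixed point. This matters because exact calibration is hard in general.

**Proposition 4.3.** *Fix a rational $\gamma<1$ and the max-min weights $w=(1,0,\dots,0)$. If $D$ is part of the input, computing a calibrated mixture is PPAD-hard.*

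## 5 Related Work

For one objective, error bounds go back to Kakade (2001). Wang et al. (2022) gave a bound in terms of the optimal bias span, and Zurek and Chen (2024, 2025) treated multichain models. Thresholds for exact optimality originate with Blackwell (1962). They were quantified by Grand-Clément and Petrik (2023), Boone (2023) and Allamigeon et al. (2026). These results concern linear objectives. Proposition 3.6 shows that they do not extend to GGF from a fixed initial distribution.

For several objectives, Altman and Shwartz (1991) give conditions under which constrained discounted solutions converge to average-optimal ones. The closest quantitative results are those of Siddique et al. (2020) and Wei et al. (2025). The latter work concerns sample complexity, and it passes between the two criteria using a span bound for all deterministic policies. One slow action can make that parameter arbitrarily large, while $L$ stays below the diameter.

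Comparing the two values of a fixed policy through its bias, as we do in part (a), is standard (e.g., Boone, 2023, Lemma 4). The two-state model of Appendix B.3 is a familiar illustration of the limits of stationary policies (e.g., Brázdil et al., 2014).

The idea of a state that discounted optimization leaves invariant comes from growth theory, as does the use of a fixed-point theorem to find one (Sutherland, 1970; Hansen and Koopmans, 1972; Khan and Mitra, 1986). Khan and Mitra (2006) show that discounted and undiscounted optima can coincide in a particular two-sector model. Treating concave-utility RL as a game between weights and policies follows Zahavy et al. (2021) and Geist et al. (2022). What we add is the sharp long-run guarantee for these invariant solutions and their exact optimality in finite MOMDPs.

## 6 Conclusion

A discounted fair policy can be unfair in the long run for every discount factor near one. Self-consistency restores both single-objective guarantees: an error controlled by the optimal bias span, and exact optimality above a threshold. Convergence of the modified policy gradient method, and its behavior under function approximation, remain open.

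## Appendix A: Proofs of Theoretical Discussion

We first establish three lemmas. We then prove Theorem 3.8, which supplies the existence claim of Theorem 3.3. For $x\in X$, we write $d_x$ for its state marginal.

### A.1 Preliminary Lemmas

**Lemma A.1.** *In a weakly communicating MOMDP, $C$ is closed under all actions. It is the only recurrent class of every stationary policy with full support. For any $x\in X$, the policy defined in Corollary 3.5 has frequency $(1-\varepsilon)x+\varepsilon\bar x$ from every state. Consequently $X(d)=X$.*

*Proof.* A recurrent class of a full-support policy lies in $C$ and is closed under all actions. By mutual reachability, it equals $C$.

Any $x\in X$ is invariant for a stationary policy, so it is supported on $C$. The vector $x_\varepsilon=(1-\varepsilon)x+\varepsilon\bar x$ lies in $X$ and is positive on all state–action pairs of $C$. The associated policy has full support, and $d_{x_\varepsilon}$ is its unique invariant distribution. Thus $x_\varepsilon$ is its frequency from every state.

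Since $X(d)$ is closed, letting $\varepsilon\to0$ gives $x\in X(d)$. ∎

**Lemma A.2.** *In a weakly communicating MOMDP, $(1-\gamma)v^*_\lambda\ge\mathrm{OPT}-(1-\gamma)L$ for all $\lambda\in\Lambda$.*

*Proof.* Take $u$ feasible for $\lambda$ in the definition of $L$, shifted so that $\max u=0$. Put $v=\mathrm{OPT}/(1-\gamma)+u$. Since $u\le0$, we have $\gamma P_{sa}u\ge P_{sa}u$. Therefore, in $M_\lambda$,

$$(\Phi v)(s)\ \ge\ \frac{\gamma\,\mathrm{OPT}}{1-\gamma}+\max_a(\lambda\cdot R_{sa}+P_{sa}u)\ \ge\ v(s).$$

Hence $v_\lambda^*\ge v\ge\mathrm{OPT}/(1-\gamma)-\operatorname{sp}(u)$. Take the infimum over $u$. ∎

**Lemma A.3.** *Let $Q$ be $X$ or $Y(d)$. For $z\in Q$ with $x$-component $x$, write $\mu(z)=xR$, and let $W=\max_{z\in Q}\mathrm{GGF}(\mu(z))$. Suppose that $z\in Q$, $\lambda\in\Lambda$ and $\eta\ge0$ satisfy:*

*(i) $\lambda\cdot\mu(z)=\mathrm{GGF}(\mu(z))$;*

*(ii) $\lambda\cdot\mu(z')\ge W-\eta$ for every $z'\in Q$ whose support lies in that of $z$.*

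*Then $\mathrm{GGF}(\mu(z))\ge W-\eta$. If $\eta<\Delta(Q)$, then $\mathrm{GGF}(\mu(z))=W$.*

*Proof.* The first claim follows by taking $z'=z$.

For the second, choose $\sigma$ with $z\in Q_\sigma$. This polyhedron lies in the nonnegative orthant. We can therefore write $z=\sum_j\theta_jz^j+e$, where the $z^j$ are vertices of $Q_\sigma$, the weights $\theta_j>0$ sum to one, and $e\ge0$ is a recession direction.

The $x$-component is bounded on $Q$, so $e$ has zero $x$-component and $\mu(z)=\sum_j\theta_j\mu(z^j)$. By nonnegativity, the support of each $z^j$ lies in that of $z$.

On $Q_\sigma$, GGF is a linear function of $\mu$. The difference $\lambda\cdot\mu-\mathrm{GGF}(\mu)$ is therefore linear there, and it is nonnegative by (3). It vanishes at $z$ by (i), so it vanishes at every $z^j$.

By (ii), $\mathrm{GGF}(\mu(z^j))\ge W-\eta>W-\Delta(Q)$. The definition of $\Delta(Q)$ forces $\mathrm{GGF}(\mu(z^j))=W$ for every $j$. Linearity gives the same value at $z$. ∎

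### A.2 Proof of Theorem 3.8

*Existence.* Let $\Pi(\lambda)$ be the nonempty set of deterministic $\gamma$-optimal policies of $M_\lambda$. On the product of the simplex of mixtures with $\Lambda$, consider the correspondence

$$(\alpha,\lambda)\ \mapsto\ \{\text{mixtures supported on }\Pi(\lambda)\}\times\operatorname*{argmin}_{\lambda'\in\Lambda}\lambda'\cdot\mu_\alpha(d).$$

Its values are nonempty and convex.

For each deterministic $\pi$, the condition $\pi\in\Pi(\lambda)$ consists of finitely many weak linear inequalities in $\lambda$. A policy in the support of a limit of mixtures is eventually in their supports. Hence the first factor has a closed graph. So does the second, because $\mu_\alpha(d)$ is linear in $\alpha$.

Kakutani's theorem gives a fixed point. By (3), it is a calibrated mixture.

*Self-consistency.* Let $\alpha$ be calibrated, with weights $\lambda$ and frequency $x$. Then $x\in X$, and $x$ is supported on greedy actions of $M_\lambda$. Define $\pi(a|s)=x_{sa}/d_x(s)$, choosing any greedy action where $d_x(s)=0$.

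This policy is $\gamma$-optimal in $M_\lambda$ and leaves $d_x$ invariant, so $J_\pi(d_x)=xR$. For any policy $\pi'$,

$$\mathrm{GGF}(J_{\pi'}(d_x))\le\lambda\cdot J_{\pi'}(d_x)\le\lambda\cdot J_\pi(d_x)=\mathrm{GGF}(J_\pi(d_x)).$$

The three steps use (3), optimality in $M_\lambda$, and calibration. Thus $(d_x,\pi)$ is self-consistent.

*Error.* Restrict the model to the greedy actions of $M_\lambda$. Theorem 2.1, applied to the restricted model, provides $y$ such that $z=(x,y)\in Y(d)$ is supported on greedy actions.

Any $z'=(x',y')\in Y(d)$ whose support lies in that of $z$ belongs to the polyhedron of the restricted model. By Theorem 2.1 again, $x'$ is the frequency of a mixture supported on $\Pi(\lambda)$. Hence

$$\lambda\cdot x'R\ \ge\ dg_\lambda-E_\gamma(d)\ \ge\ \mathrm{OPT}(d)-E_\gamma(d).$$

The second inequality uses $dg_\lambda=\max_{x''\in X(d)}\lambda\cdot x''R$ and (3). Lemma A.3 with $\eta=E_\gamma(d)$ gives both claims about the error. ∎

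### A.3 Proof of Theorem 3.3 and Corollary 3.5

Let $\pi$ be stationary and GGF-$\gamma$-optimal from $d$. The minimax theorem, applied to $\Lambda$ and the polytope of discounted reward vectors, gives

$$\mathrm{GGF}(J_\pi(d))=\min_{\lambda\in\Lambda}(1-\gamma)\,dv^*_\lambda .$$

Fix a minimizer $\lambda$. Since $\mathrm{GGF}(J_\pi(d))\le\lambda\cdot J_\pi(d)\le(1-\gamma)dv^*_\lambda$, we obtain

$$\mathrm{GGF}(J_\pi(d))=\lambda\cdot J_\pi(d)=(1-\gamma)\,dv_\lambda^*\ \ge\ \mathrm{OPT}-(1-\gamma)L, \tag{6}$$

where the inequality is Lemma A.2.

*(a)* Put $d^+=(1-\gamma)\,d(I-\gamma P_\pi)^{-1}P_\pi$, so that $\delta(\pi,d)=\mathrm{TV}(d,d^+)$. Apply (1) to each objective, and use $I-P_\pi=(I-\gamma P_\pi)-(1-\gamma)P_\pi$. This gives

$$J_\pi(d)=\mu_\pi(d)+(1-\gamma)(d-d^+)Z_\pi R_\pi .$$

Choose $\lambda'\in\Lambda$ with $\lambda'\cdot\mu_\pi(d)=\mathrm{GGF}(\mu_\pi(d))$. Then

$$\mathrm{GGF}(J_\pi(d))\le\lambda'\cdot J_\pi(d)\le\mathrm{GGF}(\mu_\pi(d))+(1-\gamma)\,\delta(\pi,d)B_\pi.$$

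Combining this with (6) proves (a).

*(b)* Existence follows from Theorem 3.8. If $dP_\pi=d$, then $\delta(\pi,d)=0$, and (a) gives the bound.

*(c)* Let $(d,\pi)$ be self-consistent, and put $x_{sa}=d(s)\pi(a|s)$. Then $x\in X$ and $xR=\mu_\pi(d)=J_\pi(d)$. By (6), condition (i) of Lemma A.3 holds.

Define the slacks $e_{sa}=v^*_\lambda(s)-\lambda\cdot R_{sa}-\gamma P_{sa}v^*_\lambda\ge0$. For every $x'\in X$, the equations defining $X$ give

$$\sum_{s,a}x'_{sa}e_{sa}=(1-\gamma)\,d_{x'}v^*_\lambda-\lambda\cdot x'R. \tag{7}$$

For $x'=x$, the right-hand side is zero by (6). So $e$ vanishes on the support of $x$.

If the support of $x'$ lies in that of $x$, then (7) and Lemma A.2 yield

$$\lambda\cdot x'R=(1-\gamma)\,d_{x'}v_\lambda^*\ge\mathrm{OPT}-(1-\gamma)L .$$

This is condition (ii) with $\eta=(1-\gamma)L$, and Lemma A.3 proves (c).

*Corollary 3.5.* By Lemma A.1, the average reward is $(1-\varepsilon)xR+\varepsilon\bar xR$ from every state. Each component is within $\varepsilon$ of the corresponding component of $xR$. By (3), the GGF decreases by at most $\varepsilon$. ∎

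### A.4 Proof of Lemma 3.4

1. The gain $g_\lambda$ is constant and equals $\max_{x\in X}\lambda\cdot xR\ge\mathrm{OPT}$. So every solution $h$ of (2) for $M_\lambda$ is feasible in the definition of $L$.

2. Put $u=Z_{\pi_1}R_{\pi_1}\lambda$. By (1) and (3),
$$R_{\pi_1}\lambda+P_{\pi_1}u=\lambda\cdot\mu_{\pi_1}+u\ge\mathrm{OPT}+u.$$
A maximum over actions is at least their average under $\pi_1$, so $u$ is feasible.

3. Combine $\operatorname{sp}(v)\le\sqrt2\|v\|_2$ with $\|R_\pi\lambda\|_2\le\|R_\pi\lambda\|_1\le\overline R$.

4. The nonzero coordinates of a vertex of $Q_\sigma$ solve a nonsingular system of at most $2n+D$ active constraints. After multiplication by $q$, this system is integral, and each column has $\ell_1$-norm at most $(D+2)q$. By Hadamard's inequality, its determinant has absolute value $k\le((D+2)q)^{2n+D}$.

   By Cramer's rule, the GGF at the vertex is a multiple of $1/(q^2k)$. The maximum over $Q$ is also attained at a vertex of some $Q_\sigma$, with an analogous integer $k'$. A positive difference between the two values is at least $1/(q^2kk')$. ∎

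### A.5 Proof of Theorem 3.9 and Corollary 3.10

*Upper bound.* It suffices to fix a solution $h$ of (2) with $\min h=0$ and prove the bound with $H=\max h$. Write $P=P_\pi$, $P^*=P^*_\pi$, $F=F_\pi$ and $\beta=1-\gamma$.

The vector $c=g-Pg$ is nonnegative, has support $F$, and satisfies $P^*c=0$. So $F$ consists of transient states, and $T_\pi<\infty$.

**Step 1: a lower bound on $v_\pi$.** Let $v=g/\beta+h-H$. Using an action that attains the second maximum in (2), together with $h-H\le0$, we get $\Phi v\ge v$. Thus $v^*\ge v$, and

$$\beta v_\pi\ge g+\beta h-\kappa,\qquad\text{where }\kappa=\beta H+\varepsilon. \tag{8}$$

**Step 2: the discounted loss of gain.** We have

$$r_\pi\le Pg+h-Ph+(H+1)\mathbf 1_F.$$

Outside $F$, this follows from (2). On $F$, it follows from $r_\pi\le1$, $Pg\ge0$ and $h-Ph\ge-H$.

Put $\phi=c-\beta(H+1)\mathbf 1_F$. Using $h\ge0$ and $\beta Pg=(I-\gamma P)g-c$, we obtain

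$$\beta r_\pi\le(I-\gamma P)(g+\beta h)-\phi .$$

Let $\psi=(I-\gamma P)^{-1}\phi$. The matrix $(I-\gamma P)^{-1}$ is nonnegative, so $\beta v_\pi\le g+\beta h-\psi$. Comparing with (8) gives $\psi\le\kappa$.

**Step 3: removing the discount.** Let $f=\min(\psi,0)$. We claim that

$$\phi\le f-Pf+\kappa\mathbf 1_F. \tag{9}$$

On $F$, we have $\phi=\psi-\gamma P\psi$. The claim follows from $\psi\le f+\kappa$ and $\gamma P\psi\ge\gamma Pf\ge Pf$.

Outside $F$, we have $\phi=0$ and $\psi=\gamma P\psi$. There $f=\min(\gamma P\psi,0)\ge\gamma Pf\ge Pf$, which proves (9).

Since $\phi$ vanishes on the recurrent classes, so do $\psi$ and $f$. Hence $P^tf\to0$. Also, $P^tg$ is nonincreasing in $t$, so it converges to $P^*g$.

Multiply (9) by $P^t$, sum over $t$, and use $f\le0$:

$$g-P^*g=\sum_{t\ge0}P^tc\ \le\ \big(\kappa+\beta(H+1)\big)T_\pi. \tag{10}$$

**Step 4: conclusion.** By (8) and $h\ge0$, we have $g_\pi=\beta P^*v_\pi\ge P^*g-\kappa$. Together with (10), this gives

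$$g-g_\pi\le\kappa+\big(\kappa+\beta(H+1)\big)T_\pi,$$

which is the stated bound.

*Sharpness.* Fix $0<\eta<\min(H,\frac12)$ and an integer $m>2H/\eta$. Put $\xi=2H+1-2\eta$ and $g_k=\eta-k\beta\xi$ for $k=0,\dots,T$. Choose $N$ with $\gamma^N\le\beta^2$.

We build a deterministic MDP with levels $0,\dots,T$. Level $k$ has one decision state $s_k$, with two actions.

- *Safe* starts a path of $m$ transitions, each with reward $g_k-H/m$. The path ends in an absorbing state with reward $g_k$.
- For $k<T$, *Grab* pays $1$ and enters a path belonging to level $k+1$. This path has $m$ transitions with reward $g_{k+1}+H/m$, then $N$ transitions with reward $g_{k+1}$. It ends in $s_{k+1}$.
- For $k=T$, *Loop* remains in $s_T$ and pays $g_T-\beta(H-\eta)$.

For $\gamma$ near one, all rewards lie in $[0,1]$. The optimal gain on level $k$ is $g_k$. Only Grab lowers it, so every gain-dropping time is at most $T$.

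A solution of (2) with span $H$ is as follows. It is zero at each $s_k$ and rises linearly to $H$ along each Safe path. It equals $H$ just after Grab, falls linearly to zero over the next $m$ transitions, and then stays at zero.

Subtract $g_k/\beta$ from the discounted values at $s_k$, and let $\gamma\to1$. The value of Safe tends to $-H$. The value of Grab is at least

$$1-g_k+\gamma\Big(\frac Hm\sum_{i<m}\gamma^i-\xi\Big)-\frac{\gamma^N}{\beta},$$

which tends to $-H+\eta$. Looping forever has value $-H+\eta$.

For $\gamma$ near one, a $\gamma$-optimal policy therefore never chooses Safe. From $s_0$, its loss of gain is

$$\beta(T\xi+H-\eta)=\beta\big(H+(2H+1)T-(2T+1)\eta\big).$$

Since $\eta$ is arbitrarily small, the coefficient cannot be reduced.

*Corollary 3.10.* Each $H_\lambda$ is at most the largest $B_\pi$ over deterministic policies. Each $T_\pi$ is at most the largest expected time that $\pi$ spends in transient states, which does not depend on $\lambda$. So $K<\infty$. Theorem 3.9 gives $E_\gamma(d)\le(1-\gamma)K$, and Theorem 3.8 applies. ∎

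### A.6 Proofs for Section 4

*Proposition 4.1.* Consider the compact convex set of policies whose action probabilities are all at least $e^{-1/(\tau(1-\gamma))}/A$. By Lemma A.1, each has a unique invariant distribution. Hence $\mu_\pi$ is continuous on this set.

Map $(\pi,\lambda)$ to the policy proportional to $\exp(\mathrm{Adv}_{\pi,\lambda}/\tau)$, paired with the set of minimizers of $\lambda'\cdot\mu_\pi$ over $\Lambda$. The advantages at a state differ by at most $1/(1-\gamma)$, so the new policy stays in the set. Kakutani's theorem gives a fixed point.

At that point, $\mathrm{Adv}_{\pi,\lambda}(s,a)-\tau\log\pi(a|s)$ does not depend on $a$. Its mean under $\pi(\cdot|s)$ is $\tau\,\mathrm{Ent}(\pi(\cdot|s))$, so (5) vanishes.

Now suppose that (5) vanishes. Since $d_\pi>0$ on $C$, we have $\mathrm{Adv}_{\pi,\lambda}\le\tau\log A$ there. On the closed class $C$, the vector $v=v_\pi+\tau\log A/(1-\gamma)$ therefore satisfies $\Phi v\le v$ in $M_\lambda$. Thus $v^*_\lambda\le v$ on $C$, and

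$$\mathrm{GGF}(\mu_\pi)=\lambda\cdot\mu_\pi=(1-\gamma)\,d_\pi v_\pi\ge(1-\gamma)\,d_\pi v^*_\lambda-\tau\log A.$$

Lemma A.2 completes the proof. ∎

*Proposition 4.2.* Write $\mu_k=\mu_{\pi_k}(d)$ and $\eta=\sqrt{2/(DN)}$. As in Zinkevich (2003), nonexpansiveness of the projection gives, for every $\lambda\in\Lambda$,

$$2\eta(\lambda_k-\lambda)\cdot\mu_k\le\|\lambda_k-\lambda\|_2^2-\|\lambda_{k+1}-\lambda\|_2^2+\eta^2D.$$

Sum over $k$, use $\|\lambda_1-\lambda\|_2^2\le2$, and minimize over $\lambda$:

$$\mathrm{GGF}\Big(\frac1N\sum_k\mu_k\Big)\ge\frac1N\sum_k\lambda_k\cdot\mu_k-\sqrt{2D/N}.$$

Each $\lambda_k\cdot\mu_k$ is at least $\mathrm{OPT}(d)-E_\gamma(d)$. In the weakly communicating case, it equals $(1-\gamma)\,dP^*_{\pi_k}v^*_{\lambda_k}$, which is at least $\mathrm{OPT}-(1-\gamma)L$ by Lemma A.2. ∎

*Proposition 4.3.* Take a bimatrix game $(U,V)$ with $D$ columns, and let $U_i$ and $V_i$ denote the rows. From a hub state, action $i$ leads to a state $i$ with reward $(U_i+\gamma V_i)/(1-\gamma)$. State $i$ returns to the hub with reward $-(U_i+V_i)/(1-\gamma)$. A common positive affine rescaling puts the rewards in $[0,1]$ and does not affect calibration.

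In $M_\lambda$, policy $i$ has value $U_i\lambda/(1-\gamma^2)$ at the hub. Its average reward vector is $-V_i/2$. Here $\Lambda$ is the whole simplex, so $\alpha$ is calibrated with weights $\lambda$ exactly when $(\alpha,\lambda)$ is a Nash equilibrium.

Given $\alpha$, a suitable $\lambda$ can be found by linear programming. Computing a Nash equilibrium of a bimatrix game is PPAD-hard (Chen et al., 2009). ∎

## Appendix B: Descriptions of the Examples

### B.1 The Spectral Radius Does Not Suffice in (4)

Let $D=1$, and take a path $s_0\to\dots\to s_{100}$ with zero rewards. Add a loop with reward $\frac12$ at $s_0$, a loop with reward $1$ at $s_{100}$, and a zero-reward action from $s_{100}$ to $s_0$. This MDP is communicating.

For $\gamma=0.99$, we have $\gamma^{100}<\frac12$. The $\gamma$-optimal policy therefore uses both loops, and its error from $s_0$ is $\frac12$.

Both this policy and the average-optimal one have triangular transition matrices with diagonal entries in $\{0,1\}$. Both Drazin inverses thus have spectral radius $1$. With $\overline R=\frac32$, the radius version of (4) would bound the error by $0.03/0.98<0.031$.

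### B.2 Proposition 3.6, Item 1

Give both users the same reward. Staying in $s_1$ pays $\gamma$, staying in $s_2$ pays $1$, and moving between the two states pays $0$.

Staying everywhere is $\gamma$-optimal. With the point mass at $s_1$, this policy forms a self-consistent pair whose error is $1-\gamma$.

The constraints defining $L$ reduce to $u(s_2)\ge1+u(s_1)$, so $L=1$. The three vertices of $X$ have values $1$, $\gamma$ and $0$, so $\Delta(X)=1-\gamma$. ∎

### B.3 Proposition 3.6, Item 2

Staying in $s_1$ pays $(1,0)$, staying in $s_2$ pays $(0,1)$, and moving pays $(0,0)$. Then $\mathrm{OPT}=\frac12$ and $L\le1$.

Let $d=(p,1-p)$ with $p\ne\frac12$. By symmetry, assume $p>\frac12$. Let $a$ and $b$ be the expected discounted numbers of moves out of $s_1$ and $s_2$. Then $J=(p-a+\gamma b,\ 1-p+\gamma a-b)$, and

$$2\,\mathrm{GGF}(J)=1-(1-\gamma)(a+b)-\omega\,|2p-1-(1+\gamma)(a-b)|.$$

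The condition $\gamma>w_2/w_1$ is equivalent to $(1+\gamma)\omega>1-\gamma$. Under it, the unique maximizer is $a=(2p-1)/(1+\gamma)\le p$, $b=0$.

The optimal stationary policy therefore leaves $s_1$ with probability $\ell=(1-\gamma)a/(p-\gamma a)>0$ and never returns. Its average reward is $(0,1)$, so its error is $\omega/2$.

For this policy, $\delta(\pi,d)=p\ell/(1-\gamma+\gamma\ell)=a$. The vector biases at the two states differ by $(1-\ell,-1)/\ell$, so $B_\pi=(\omega+w_2\ell)/\ell$. Thus

$$(1-\gamma)\,\delta(\pi,d)B_\pi=(p-\gamma a)(\omega+w_2\ell)\ \longrightarrow\ \omega/2\qquad\text{as }p\downarrow\tfrac12 .$$

Since $(1-\gamma)L\to0$ as $\gamma\to1$, the coefficient of $\delta B_\pi$ cannot be lowered. ∎

### B.4 Proposition 3.6, Item 3

There are two states, and every action leads to a uniformly random state. State $s_1$ pays $(\frac12,0)$. State $s_2$ has two actions, paying $(1,0)$ and $(0,1)$. Let $\theta$ be the probability of the second action.

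The sum of the two objectives does not depend on $\theta$, so an optimal policy equalizes them when it can. The two average rewards differ by $\frac34-\theta$.

From $s_1$, the discounted state frequencies are $1-\gamma/2$ and $\gamma/2$. Equalizing the discounted rewards requires

$$\theta=\frac34+\frac{1-\gamma}{2\gamma},$$

which is feasible for $\gamma\ge\frac23$. The error is $\frac\omega2\big|\frac34-\theta\big|=\omega(1-\gamma)/(4\gamma)$. ∎
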